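\documentclass[10pt,journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate,mathrsfs}
\def\m{\mathcal}
\def\mb{\mathbf}
\def\ms{\mathscr}
\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\Ex{\mathbb{E}}
\newcommand{\dfn}{\stackrel{\textnormal{def}}{=}}
\newcommand{\Qall}{\mathbf{Q}_{\rm all}}
\newcommand{\Qstep}{\mathbf{Q}_{\rm step}}
\newcommand{\Qfin}{\mathbf{Q}_{\rm fin}}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\allowdisplaybreaks[3]

\begin{document}

\title{A Note on Two-Sensor Hypothesis Testing and the Arithmetic of the Sampling Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shayevitz's two-sensor problem is studied for known finite-alphabet Markov sources and an unknown stationary noise, which the sensors sample at different rates. For positive transition probabilities, the optimal miss-detection exponent is characterized in terms of random fields on a plane or a cylinder. It is continuous at every irrational sampling ratio and, for almost every pair of binary first-order chains, discontinuous at every rational one. If zero transition probabilities are allowed, then at any irrational ratio no algorithm can tell a zero exponent from an infinite one, even for second-order sources and piecewise constant noise. If in addition the noise paths are unrestricted, the exponent can be zero at all irrational ratios and infinite at all rational ones.
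\end{abstract}

\section{Introduction}
One of the operational meanings of the R\'enyi divergence comes from a detection problem posed by Shayevitz \cite{Shayevitz}. Two sensors, whose sampling rates have ratio $\lambda$, observe either i.i.d.\ sources $P_1$ and $P_2$, or an i.i.d.\ noise whose distribution is unknown but common to both. Under a vanishing false-alarm probability, the best miss-detection exponent is $(1-\alpha)D_\alpha(P_1\|P_2)$, where $\alpha=1/(1+\lambda)$. This two-sample exponent has since been obtained on general spaces \cite{Zhu}, attained by other tests \cite{Grootveld,Ramdas}, and refined to second order \cite{Harsha}. The comparison of two Markov sequences goes back to Ziv \cite{Ziv} and Gutman \cite{Gutman}, and the variational formula underlying \cite{Shayevitz} was extended to Markov chains by Anantharam \cite{Anantharam}.

In these works the null hypothesis gives the two samples the same law, and $\lambda$ only compares their lengths. But a noise with memory looks different at different sampling rates. What is the exponent when the sensors actually sample a common noise law at their own rates? The effect of sampling on error exponents has been studied for a known Gauss--Markov signal \cite{Hachem}, but this question does not seem to have been raised. We treat it for known Markov sources and an unknown noise.

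The answer depends on the arithmetic of $\lambda$. The sampling periods generate a group, which is a copy of $\Z^2$ when $\lambda$ is irrational. On this group the noise is a random field, of which one sensor sees a row and the other a column. A rational ratio rolls the plane into a cylinder, and so constrains the noise further. For instance, if one source is a fair coin and the other is a symmetric binary chain with memory and positive transition probabilities, then the exponent is positive precisely when $\lambda$ is rational.

The problem is thereby tied to the extension of marginals to stationary fields. For marginals on a finite window, extendability is undecidable \cite{Pivato}, and the extendable sets are very rich \cite{Chazottes,Wang}. Those results rest on tilings. They do not settle our problem, in which the entire laws of a row and a column are prescribed and their entropy rates enter the cost: the rows of a random tiling need not be Markov, and their law is not known in advance. We get around this by encrypting the tiling, so that the rows and columns together verify it while no single row or column reveals anything about it.

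Section \ref{sec:prelim} sets up the problem. Section \ref{sec:char} characterizes the exponent for positive sources. Its dependence on $\lambda$ is derived in Section \ref{sec:prop}, along with a single-letter formula for binary first-order chains at irrational ratios. Section \ref{sec:zeros} treats sources with forbidden words. There we prove the undecidability result, and determine exactly which functions of $\alpha$ arise from the planar problem for sources with rational transition probabilities.

\section{Preliminaries}\label{sec:prelim}
\subsection{Markov Sources}
Logarithms are to base $2$. A \textit{source of order $k$} is a stationary ergodic $k$th-order Markov measure $P$ on $\m{X}^\Z$, where $\m{X}$ is finite. Let $c_P(x_0^k)\dfn-\log P(x_k|x_0^{k-1})$ if $P(x_0^k)>0$, and $c_P(x_0^k)\dfn\infty$ otherwise. The source is \textit{positive} if $c_P$ is finite, and \textit{rational} if its transition probabilities are rational. For a stationary measure $\mu$ with entropy rate $h(\mu)$, the \textit{divergence rate} is
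\begin{equation*}
D(\mu\|P)\dfn \Ex_\mu c_P-h(\mu)\,.
\end{equation*}
We use the following standard facts, see \cite{CoverThomas,Shields}.
\begin{lemma}\label{lem:std}
Let $P$ be a source of order $k$.
\begin{enumerate}[(i)]
\item $D(\cdot\|P)$ is nonnegative and lower semicontinuous. If $P$ is positive, it vanishes only at $P$.
\item If $\mu$ is ergodic, then $\frac1n\log\frac{\mu(X^n)}{P(X^n)}\to D(\mu\|P)$ almost surely under $\mu$.
\item There are positive weights $U(x^n)$, summing to at most one for each $n$, such that (ii) holds for every ergodic $\mu$ with $U(X^n)$ in place of $\mu(X^n)$.\footnote{Take the codelengths of the Lempel--Ziv code.}
\item If $k=1$ and $P$ is positive, replacing $\mu$ by the first-order chain with the same two-letter marginal strictly decreases $D(\mu\|P)$, unless $\mu$ is that chain.
\end{enumerate}
\end{lemma}

\subsection{The Two-Sensor Problem}
Fix $\lambda>0$, and write
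\begin{equation*}
\theta\dfn 1/\lambda\,,\quad \alpha=\alpha_1\dfn(1+\lambda)^{-1}\,,\quad\alpha_2\dfn1-\alpha\,.
\end{equation*}
A \textit{noise} $Q$ is the law of a stationary $\m{X}$-valued process $(X_t)_{t\in\R}$, given by its finite-dimensional distributions. Let $Q^{(1)}$ and $Q^{(2)}$ be the laws of $(X_i)_{i\in\Z}$ and $(X_{j\theta})_{j\in\Z}$. We consider three classes $\Qall\supseteq\Qstep\supseteq\Qfin$:
\begin{itemize}
\item $\Qall$ consists of all $Q$ for which $Q^{(1)}$ and $Q^{(2)}$ are ergodic. It contains the i.i.d.\ noises of \cite{Shayevitz}.
\item $\Qstep$ requires also that the paths be \textit{step functions}, i.e., right-continuous with finitely many jumps in each bounded interval.
\item $\Qfin$ requires also that parts of the path farther apart than some fixed distance be independent.
\end{itemize}

Sensor $1$ provides $\lfloor\alpha n\rfloor$ samples and Sensor $2$ the remaining ones, $n$ in total. As in \cite{Shayevitz}, the two records are independent under both hypotheses. If the phenomenon is present, Sensor $m$ observes a known source $P_m$. Otherwise it observes $Q^{(m)}$, for an unknown $Q$ in a given nonempty family $\mb{Q}\subseteq\Qall$. Let $E(\lambda)$ be the supremum of
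\begin{equation*}
\liminf_{n\to\infty}-\tfrac1n\log p_{\rm MD}
\end{equation*}
over all sequences of decision rules whose false-alarm probability tends to zero for each $Q\in\mb{Q}$. Here $p_{\rm MD}$ is the miss-detection probability.

Let $\ms{M}$ be the compact set of laws of stationary $\m{X}$-valued fields $(Y(z))_{z\in\Z^2}$. For $\nu\in\ms{M}$, let $\nu^{(1)}$ and $\nu^{(2)}$ be the laws of a row and of a column, and set
\begin{align*}
G_\alpha(\nu)&\dfn\alpha_1D(\nu^{(1)}\|P_1)+\alpha_2D(\nu^{(2)}\|P_2)\,,\\
R(\alpha)&\dfn\min_{\nu\in\ms{M}}G_\alpha(\nu)\,.
\end{align*}
Define $G_\alpha(Q)$ likewise. Let $\phi(i,j)\dfn i+j\theta$ and $\Gamma\dfn\phi(\Z^2)$. If $\lambda$ is irrational then $\phi$ is injective, and we set $\ms{M}_\lambda\dfn\ms{M}$. If $\lambda=p/q$, always in lowest terms, then the kernel of $\phi$ is generated by $(q,-p)$, and $\ms{M}_\lambda$ denotes the closed set of fields that almost surely have this period. In both cases $\ms{M}_\lambda$ is identified with the set of stationary processes on $\Gamma$.

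Every noise restricts to a field $Y(z)=X_{\phi(z)}$ in $\ms{M}_\lambda$, with $\nu^{(m)}=Q^{(m)}$. Conversely, every field in $\ms{M}_\lambda$ extends to a noise, by placing independent copies on the cosets of $\Gamma$ in $\R$. This noise may have irregular paths and non-ergodic samples.

The next lemma is the usual Stein argument, combined with a universal code as in \cite{Ziv}.
\begin{lemma}\label{lem:stein}
For any sources and any nonempty $\mb{Q}\subseteq\Qall$,
\begin{equation*}
E(\lambda)=\inf_{Q\in\mb{Q}}G_\alpha(Q)\geq\min_{\nu\in\ms{M}_\lambda}G_\alpha(\nu)\geq R(\alpha)\,.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Let $x,y$ be the two records, and let $\eta$ be smaller than the infimum. Declare noise when $U(x)U(y)\geq2^{n\eta}P_1(x)P_2(y)$. Summing over this region gives $p_{\rm MD}\leq2^{-n\eta}$, and the false-alarm probability vanishes by Lemma \ref{lem:std}(iii).

Conversely, take any admissible rule, any $Q\in\mb{Q}$ and any $\eta>G_\alpha(Q)$. By Lemma \ref{lem:std}(ii), with probability tending to one under $Q$ the rule declares noise and $Q^{(1)}(x)Q^{(2)}(y)\leq2^{n\eta}P_1(x)P_2(y)$. Hence $p_{\rm MD}\geq(1-o(1))2^{-n\eta}$. The two inequalities follow by restriction to $\Gamma$.
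\end{IEEEproof}

\subsection{Tilings}
Let $e_1,e_2$ be the standard basis of $\Z^2$. A \textit{tile set} consists of a finite set $\m{A}$ and two relations $\m{H}_1,\m{H}_2\subseteq\m{A}^2$. A \textit{tiling} is a map $\omega:\Z^2\to\m{A}$ with $(\omega(z),\omega(z+e_m))\in\m{H}_m$ for all $z$ and $m$. Any finite system of local rules can be put in this form, by recording a window around each site. We shall need three known results.
\begin{lemma}\label{lem:tiles}
\mbox{}
\begin{enumerate}[(i)]
\item \cite{Robinson} Some tile set has tilings, none of which has a nonzero period.
\item \cite{GK} No algorithm separates the tile sets that have a doubly periodic tiling from those that have no tiling.
\item \cite{AS,DRS} Let $\Sigma$ be the set of bi-infinite sequences avoiding a recursively enumerable set of words. Then there is a tile set whose tilings are mapped, letter by letter, onto the set of arrays $(i,j)\mapsto s(i+j)$ with $s\in\Sigma$.\footnote{The cited papers use the arrays $(i,j)\mapsto s(i)$. Apply a shear and recode.}
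\end{enumerate}
\end{lemma}

\section{Characterization}\label{sec:char}
For positive sources the first inequality in Lemma \ref{lem:stein} is tight, however much regularity within our classes is asked of the noise.
\begin{theorem}\label{thm:char}
If $P_1,P_2$ are positive and $\Qfin\subseteq\mb{Q}\subseteq\Qall$, then
\begin{equation*}
E(\lambda)=\min_{\nu\in\ms{M}_\lambda}G_\alpha(\nu)\,.
\end{equation*}
In particular, $E(\lambda)=R(\alpha)$ for every irrational $\lambda$.
\end{theorem}
\begin{remark}
The noise built below is an instance of Matheron's dead leaves model, see \cite{Leaves}. The shape of the leaves is chosen so that neither sensor loses any entropy.
\end{remark}
\begin{IEEEproof}
Let $k$ bound the orders of the sources. Fix $\nu\in\ms{M}_\lambda$, viewed as a process on $\Gamma$. By Lemma \ref{lem:stein}, it suffices to find $Q\in\Qfin$ with $G_\alpha(Q)$ at most slightly larger than $G_\alpha(\nu)$.

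The group $\Gamma$ is isomorphic to $\Z$ or $\Z^2$. Let $F\subset\Gamma$ be a large interval or square, accordingly. Choose $\delta>0$ smaller than every nonzero distance between a point of $F-F$ and a point of $\Z\cup\theta\Z$. The intervals $\gamma+[0,\delta)$, $\gamma\in F$, are then disjoint. Denote their union by $S$.

Take a unit-rate Poisson process $\Pi$ on $\R\times(0,\infty)$. To each point $(s,\tau)$ attach the \textit{leaf} $s+S$ and an independent sample $Y_s$ of $\nu$, and paint each interval $s+\gamma+[0,\delta)$ with the letter $Y_s(\gamma)$. Let $X_t$ be the letter shown at $t$ by the leaf of least $\tau$ covering $t$. This process is stationary, and its range of dependence is at most the diameter of $S$, so its samples are ergodic. Almost surely, each bounded interval is covered by the leaves with $\tau$ below some finite level, and only finitely many of these meet it. Hence its law $Q$ is in $\Qfin$.

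Suppose $t\in s+\gamma+[0,\delta)$ and $t'\in s+\gamma'+[0,\delta)$, where $t-t'\in\Z\cup\theta\Z$. Then $\gamma-\gamma'$ is within less than $\delta$ of $t-t'$, so the two are equal. Thus, given $\Pi$, the samples of Sensor $m$ that come from one leaf have the same joint law as under $\nu^{(m)}$, and different leaves are independent. It follows that for every $\ell$,
\begin{align*}
H(X_0|X_{-1},\ldots,X_{-\ell})&\geq H(X_0|X_{-1},\ldots,X_{-\ell},\Pi)\\
&\geq h(\nu^{(1)})\,,
\end{align*}
since the middle term conditions a letter of $\nu^{(1)}$ on only part of its past. So $h(Q^{(1)})\geq h(\nu^{(1)})$.

The times $0,\ldots,k$ all show the same leaf with probability
\begin{equation*}
\frac{{\rm Leb}\big(\bigcap_{i=0}^k(S-i)\big)}{{\rm Leb}\big(\bigcup_{i=0}^k(S-i)\big)}\geq\frac{\big|\bigcap_{i=0}^k(F-i)\big|}{\big|\bigcup_{i=0}^k(F-i)\big|}\,,
\end{equation*}
which tends to one as $F$ grows. As $c_{P_1}$ is bounded, its mean under $Q^{(1)}$ tends to its mean under $\nu^{(1)}$. Hence $D(Q^{(1)}\|P_1)\leq D(\nu^{(1)}\|P_1)+o(1)$. The same argument applies to Sensor $2$.
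\end{IEEEproof}

\section{Properties of the Exponent}\label{sec:prop}
Throughout this section the assumptions of Theorem \ref{thm:char} hold for every $\lambda$. Both sources have order $k$, and $C$ is the largest value of $c_{P_1}$ and $c_{P_2}$.

\subsection{General Alphabets}
For a random word $Z$ of length $N$, let
\begin{equation*}
d_m(Z)\dfn\sum_{i=1}^{N-k}\Ex\, c_{P_m}(Z_i^{i+k})-H(Z)\,.
\end{equation*}
For a distribution $W$ on arrays of width $N_1$ and height $N_2$, let
\begin{equation*}
g(W)\dfn\frac{1}{N_1N_2}\Big(\alpha_1\sum_{\text{rows }Z}d_1(Z)+\alpha_2\sum_{\text{columns }Z}d_2(Z)\Big)\,.
\end{equation*}

\begin{enumerate}[1.]
\item\label{p:box} \textit{We have $\min_Wg(W)\leq R(\alpha)$. For every $W$, some $\nu\in\ms{M}$ with period $(N_1,-N_2)$ satisfies}
\begin{equation*}
G_\alpha(\nu)\leq g(W)+kC\left(\frac{\alpha_1}{N_1}+\frac{\alpha_2}{N_2}\right).
\end{equation*}

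\qquad\textit{Proof:} If $Z$ consists of $N$ consecutive letters of a stationary $\mu$, then $H(Z)\geq Nh(\mu)$, so
\begin{equation}\label{eq:dm}
d_m(Z)\leq ND(\mu\|P_m)\,.
\end{equation}
Restricting an optimal field to a box gives the first claim.

For the second we use a periodic variant of the symmetrization in \cite{Wang}. Partition $\Z^2$ into $N_1\times N_2$ boxes, indexed by $(s,t)\in\Z^2$. Fill box $(s,t)$ with $V_{s+t}$, where the arrays $V_\ell$ are i.i.d.\ with law $W$, and shift by a uniformly chosen element of a box. The field is stationary and has the stated period. Given the shift, a row is a concatenation of independent copies of one row of $W$, each of the $N_2$ rows being equally likely. Conditioning on the shift cannot increase the entropy rate. At most $k$ of every $N_1$ windows cross a boundary, and each costs at most $C$. Columns are treated in the same way.

\item\label{p:jump} \textit{At a rational ratio $\lambda=p/q$,}
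\begin{equation*}
0\leq E(p/q)-R(\alpha)\leq\frac{2kC}{p+q}\,.
\end{equation*}

\qquad\textit{Proof:} Apply Theorem \ref{thm:char} and Property \ref{p:box} with $(N_1,N_2)=(q,p)$, noting that $\alpha_1/q=\alpha_2/p=1/(p+q)$.

\item\label{p:cont} \textit{$E$ is continuous at every irrational $\lambda$. It is continuous at a rational $\lambda$ if and only if $E(\lambda)=R(\alpha)$.}

\qquad\textit{Proof:} $R$ is a finite minimum-of-affine function on $(0,1)$, hence concave and continuous. Along rationals $p/q\neq\lambda$ tending to $\lambda$ we have $p+q\to\infty$. So by Property \ref{p:jump}, $E(\lambda')\to R(\alpha)$ as $\lambda'\to\lambda$, $\lambda'\neq\lambda$.

\item\label{p:comp} \textit{A finite convex program determines $R(\alpha)$ to any prescribed accuracy.}

\qquad\textit{Proof:} The function $g$ is convex. For $N_1=N_2=N$, its minimum is within $kC/N$ of $R(\alpha)$.

\item \textit{Let $k=1$, and let $D_\alpha$ denote the R\'enyi divergence rate. Then $R(\alpha)\leq(1-\alpha)D_\alpha(P_1\|P_2)$ and $E(1)=\frac12D_{1/2}(P_1\|P_2)$. For i.i.d.\ sources, $E(\lambda)=(1-\alpha)D_\alpha(P_1\|P_2)$ for all $\lambda$.}

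\qquad\textit{Proof:} $\ms{M}_1$ consists of the fields $Y(i,j)=Z_{i+j}$ with $Z$ stationary. By Lemma \ref{lem:std}(iv) and \cite[Theorem 2]{Anantharam}, the minimum of $G_\alpha$ over $\ms{M}_1$ is $(1-\alpha)D_\alpha(P_1\|P_2)$. This gives the first two claims. For i.i.d.\ sources, replacing a process on $\Gamma$ by the i.i.d.\ one with the same marginal does not increase $G_\alpha$, and \cite[Theorem 1]{Shayevitz} applies.
\end{enumerate}

\subsection{Binary Chains}
The jumps permitted by Property \ref{p:jump} are typical, already for the simplest sources with memory.
\begin{theorem}\label{thm:bin}
Let $P_1,P_2$ be positive binary first-order chains, and let $\Qfin\subseteq\mb{Q}\subseteq\Qall$. Then
\begin{equation}\label{eq:single}
R(\alpha)=\min\big\{\alpha_1D(\mu_1\|P_1)+\alpha_2D(\mu_2\|P_2)\big\}\,,
\end{equation}
where the minimum is over stationary first-order chains with $\mu_1(1)=\mu_2(1)$. For Lebesgue-almost every pair $(P_1,P_2)$, the function $E$ is discontinuous at every rational $\lambda$.
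\end{theorem}
\begin{remark}
The field used below is of the unilateral type introduced by Pickard \cite{Pickard}. For nearest-neighbor marginals alone, the compatibility of binary rows and columns is also shown in \cite{Wang}.
\end{remark}
\begin{IEEEproof}
A row and a column have the same one-letter marginal, so Lemma \ref{lem:std}(iv) gives ``$\geq$'' in (\ref{eq:single}).

Identify a chain $\mu$ with the point $(u,w)=(\mu(1),\mu(11))$ of a closed triangle. Its entropy rate
\begin{equation*}
h(\mu)=\sum_{x,y}\mu(xy)\log\frac{\mu(x)}{\mu(xy)}
\end{equation*}
is a sum of nonnegative concave terms, and $D(\mu\|P_m)+h(\mu)$ is affine. Every minimizing pair in (\ref{eq:single}) is interior. Indeed, a boundary point has $\mu(x)>0=\mu(xy)$ for some $x,y$. Moving both chains a fraction $\epsilon$ of the way to the fair coin keeps their marginals equal. It gains order $\epsilon\log\frac1\epsilon$ in that term, and loses only $O(\epsilon)$ elsewhere.

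Let $(\mu_1,\mu_2)$ be a minimizing pair. Its transition matrices are $A_m=\rho_mI+(1-\rho_m)B$. Here both rows of $B$ equal the common marginal, and $\rho_m=(w_m-u^2)/(u-u^2)$ is the correlation coefficient. In particular $A_1A_2=A_2A_1$.

We fill an $N\times N$ box. Call an up-right path between opposite corners \textit{good} if its letters form a Markov chain that starts from the common marginal, and uses $A_1$ on horizontal steps and $A_2$ on vertical steps. Fill the bottom row and the right column so that they form a good path. At each remaining site $(i,j)$, given $Y(i,j-1)=x$ and $Y(i+1,j)=x'$, use fresh randomness to choose $Y(i,j)=y$ with probability
\begin{equation*}
A_2(x,y)A_1(y,x')/(A_1A_2)(x,x')\,.
\end{equation*}
Suppose a good path visits $(i,j-1)$, $(i+1,j-1)$ and $(i+1,j)$. Its letters do not depend on the randomness at $(i,j)$. Since the matrices commute, replacing the middle site by $(i,j)$ gives another good path. Every path is reached by such moves, so every row has law $\mu_1$ and every column has law $\mu_2$. Now (\ref{eq:dm}) and Property \ref{p:box}, with $N\to\infty$, give ``$\leq$'' in (\ref{eq:single}).

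Suppose next that $E$ is continuous at $p/q$. By Property \ref{p:cont}, some $\nu\in\ms{M}_{p/q}$ has $G_\alpha(\nu)=R(\alpha)$. By Lemma \ref{lem:std}(iv), its row and column laws form a minimizing pair $(\mu_1,\mu_2)$ of first-order chains. Since $Y(q,0)=Y(0,p)$, correlating both with $Y(0,0)$ yields
\begin{equation}\label{eq:res}
\rho_1^{\,q}=\rho_2^{\,p}\,.
\end{equation}
As $p$ and $q$ are coprime, $(\rho_1,\rho_2)=(r^p,r^q)$ for a real $r$.

The function $D(\cdot\|P_m)$ is minimized at $P_m$, so its gradient at $\mu$ is $\nabla h(P_m)-\nabla h(\mu)$. The first-order conditions for (\ref{eq:single}) therefore read
\begin{align*}
\nabla h(P_1)&=\nabla h(\mu_1)+(\alpha_2s,0)\,,\\
\nabla h(P_2)&=\nabla h(\mu_2)-(\alpha_1s,0)
\end{align*}
for some real $s$. The right sides are smooth functions of three parameters $(u,r,s)$. Thus $(\nabla h(P_1),\nabla h(P_2))$ lies in a null subset of $\R^4$ that depends only on $p/q$. The Hessian of $-h$ at an interior point $P$ is that of $D(\cdot\|P)$, which is positive definite by Pinsker's inequality. So $\nabla h$ is a local diffeomorphism, and $(P_1,P_2)$ also lies in a null set. There are only countably many rationals.
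\end{IEEEproof}

\begin{example}
Let $P_1,P_2$ be symmetric binary chains with correlations $\rho_1,\rho_2\in(-1,1)$. Then $E(\lambda)=0$ at every irrational $\lambda$, while $E(p/q)=0$ if and only if (\ref{eq:res}) holds. Necessity was shown above. For sufficiency, take the symmetric chain with correlation $r$ on $\Gamma=p^{-1}\Z$. If $\rho_1=0\neq\rho_2$, the exponent is positive precisely at the rationals.
\end{example}
\begin{example}
Formula (\ref{eq:single}) fails for three letters. Let $\sigma_1,\sigma_2$ be non-commuting permutations of three letters, so that $\sigma_1\sigma_2(x)\neq\sigma_2\sigma_1(x)$ for all $x$. Let $P_m$ move from $x$ to $\sigma_m(x)$ with probability $0.8$, and to each other letter with probability $0.1$. Both marginals are uniform, so the right side of (\ref{eq:single}) is zero. However, some side of every unit square must disobey its permutation, and $4\cdot0.2<1$. No field has these row and column laws, so $R(\alpha)>0$.
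\end{example}

\section{Sources with Forbidden Words}\label{sec:zeros}
For i.i.d.\ sources, the exponent against a completely unknown noise is infinite exactly when the supports are disjoint \cite{Shayevitz}. We now show that no effective criterion of this kind exists for sources with memory.

\subsection{Encrypting a Tiling}
The tool is the private simultaneous messages protocol of Feige, Kilian and Naor \cite{FKN}. The idea of fixing the marginals in a hardness reduction by a zero-knowledge encoding appears, for quantum states, in \cite{BG}.

Let $\m{C}$ be a finite abelian group and $f:\m{C}^2\to\{0,1\}$. A \textit{key} is an element $r=(s,\beta)$ of $\m{K}\dfn\m{C}\times\{0,1\}^{\m{C}}$. Define two messages by
\begin{align*}
\mathsf{a}(x;r)&\dfn\big(f(x,c-s)\oplus\beta(c)\big)_{c\in\m{C}}\,,\\
\mathsf{b}(y;r)&\dfn\big(y+s,\beta(y+s)\big)\,.
\end{align*}
Let $\m{S}$ be the set of message pairs $(a,(c,\epsilon))$ with $a(c)\oplus\epsilon=1$.
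\begin{lemma}[\cite{FKN}]\label{lem:psm}
For every key, $(\mathsf{a}(x;r),\mathsf{b}(y;r))\in\m{S}$ if and only if $f(x,y)=1$. In that case, a uniform key makes the pair uniform on $\m{S}$.
\end{lemma}
\begin{IEEEproof}
We have $a(c)\oplus\epsilon=f(x,y)$. Given $x$ and $y$, the pair $(a,c)$ determines $s$ and then $\beta$. Finally, $|\m{S}|=|\m{K}|$.
\end{IEEEproof}

Consider a tile set whose alphabet $\m{A}$ is an abelian group, with surjective homomorphisms $\pi_m:\m{A}\to\m{B}_m$. These specify what the rows and the columns are allowed to learn. The \textit{readouts} of a stationary random tiling $\omega$ are the processes $o_m\dfn(\pi_m\omega(ie_m))_{i\in\Z}$. Set
\begin{equation*}
\Phi_\alpha(\omega)\dfn\sum_{m=1}^2\alpha_m\big(\log|\m{B}_m|-h(o_m)\big)\,.
\end{equation*}
\begin{lemma}\label{lem:enc}
From the tile set and $\pi_1,\pi_2$ one can compute rational second-order sources $P_1,P_2$ with the following properties.
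\begin{enumerate}[(i)]
\item If $G_\alpha(\nu)<\infty$, there is a stationary random tiling $\omega$, having every period of $\nu$, with $G_\alpha(\nu)\geq\Phi_\alpha(\omega)$.
\item For every stationary random tiling $\omega$ there is $\nu\in\ms{M}$ with $G_\alpha(\nu)=\Phi_\alpha(\omega)$, such that $\nu^{(m)}$ is ergodic whenever $o_m$ is.
\item Let $\m{B}_1,\m{B}_2$ be trivial and $\lambda$ irrational. Suppose $\omega:\R\to\m{A}$ is a periodic step function, and $z\mapsto\omega(t+\phi(z))$ is a tiling for every $t$. Then some $Q\in\Qstep$ has $Q^{(1)}=P_1$ and $Q^{(2)}=P_2$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Write $\bar m=3-m$ and $e=e_1+e_2$. Take $\m{C}=\m{A}^2$, and let $\mathsf{a}_m,\mathsf{b}_m$ be the messages for the predicate $x+y\in\m{H}_m$.

A letter of $\m{X}$ has twelve components. An array of letters encodes two shares $u,v:\Z^2\to\m{A}$ and, for $m=1,2$, keys $r_m,r'_m$, messages $a_m,b_m$, and a function $w_m:\Z^2\to\m{B}_m$. Their values at $z$ are stored at the following sites:
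\begin{equation*}
\begin{array}{ll|ll}
u(z)&z&a_m(z)&z+2e_m\\
v(z)&z+e&b_m(z)&z+e+e_m\\
r_m(z)&z+e_m&w_m(z)&z+e_{\bar m}\\
r'_m(z)&z+e&&
\end{array}
\end{equation*}
Consider, for all $z$, the conditions
\begin{equation}\label{eq:A}
\begin{aligned}
a_m(z)&=\mathsf{a}_m\big(u(z),u(z+e_m);r_m(z)\big)\,,\\
b_m(z)&=\mathsf{b}_m\big(v(z),v(z+e_m);r'_m(z)\big)\,,
\end{aligned}
\end{equation}
and
\begin{equation}\label{eq:B}
\begin{gathered}
r'_m(z)=r_m(z)\,,\qquad(a_m(z),b_m(z))\in\m{S}\,,\\
w_m(z)=\pi_mu(z)\,.
\end{gathered}
\end{equation}
Each condition in (\ref{eq:A}) involves at most three consecutive sites in direction $e_m$. Each condition in (\ref{eq:B}) involves two adjacent sites in direction $e_{\bar m}$. Call a row \textit{valid} if it satisfies (\ref{eq:A}) for $m=1$ and (\ref{eq:B}) for $m=2$, and symmetrically for columns. If all rows and columns are valid, then $\omega=u+v$ is a tiling by Lemma \ref{lem:psm}.

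We define $P_1$; the definition and analysis of $P_2$ are symmetric. The \textit{seeds} of row $0$ are the seven sequences, indexed by $i\in\Z$,
\begin{gather*}
u(i,0),\ \ v(i,-1),\ \ r_1(i,0),\ \ r'_1(i,-1),\ \ r_2(i,-1),\\
(a_2,b_2)(i,-2)\in\m{S},\ \ \ w_1(i,-1)+\pi_1v(i,-1)\,.
\end{gather*}
The other entries stored in this row are $a_1(i,0)$, $b_1(i,-1)$, $r'_2(i,-1)$ and $w_2(i,0)$, and validity prescribes them. So valid rows correspond bijectively to arbitrary seed sequences, by a shift-invariant code with a finite window in both directions. The seed alphabet has size $L=|\m{A}|^2|\m{K}|^4|\m{B}_1|$.

Let $P_1$ be the law of the row when the seeds are i.i.d.\ uniform. It is stationary and ergodic. Given all letters to the left of a site, the components $u,v,r_1,r'_1,r_2,a_2,w_1$ stored at that site are independent and uniform. The component $b_2$ is, independently, uniform over the $|\m{C}|$ values compatible with the $a_2$ stored one site earlier. The remaining components are determined by these and by the two preceding letters. Thus $P_1$ is a rational second-order source, and every finite value of $c_{P_1}$ equals $\log L$.

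Now let $G_\alpha(\nu)<\infty$. Then almost surely all rows and columns are valid, so $\omega=u+v$ is a stationary random tiling with every period of $\nu$. The seventh seed is $\pi_1\omega(i,-1)$, which has the law of $o_1$. The code preserves entropy rate, so by subadditivity
\begin{equation}\label{eq:seed}
D(\nu^{(1)}\|P_1)=\log L-h(\text{seeds})\geq\log|\m{B}_1|-h(o_1)\,.
\end{equation}
This proves (i).

For (ii), draw $u,r_1,r_2$ i.i.d.\ uniformly and independently of $\omega$. Put $v=\omega-u$, and define the other components by the equations in (\ref{eq:A}) and (\ref{eq:B}). By Lemma \ref{lem:psm}, all rows and columns are valid. Condition on $\omega$. The first five seeds are independent and i.i.d.\ uniform, because they use disjoint sets of the drawn variables. The keys $r_2(i,-2)$ do not occur in them. By Lemma \ref{lem:psm}, these keys make the sixth seed i.i.d.\ uniform on $\m{S}$, even given $u$ and all other keys. Hence the first six seeds are i.i.d.\ uniform and independent of the seventh, and equality holds in (\ref{eq:seed}). The product of an i.i.d.\ process and an ergodic one is ergodic, which proves (ii). If $\m{B}_1$ is trivial, we have also shown that $\nu^{(1)}=P_1$.

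For (iii), repeat this construction on $\R$, reading $e_1$ as $1$ and $e_2$ as $\theta$. Shift $\omega$ uniformly over its period. Let $u,r_1,r_2$ take i.i.d.\ uniform values on the intervals of an independent, uniformly shifted grid of mesh $\delta$. The resulting process is stationary with step paths. Its samples on $\Z$ use $u,r_1,r_2$ only at times in $\Z+\{0,-\theta,-2\theta\}$, and its samples on $\theta\Z$ only at times in $\theta\Z+\{0,-1,-2\}$. As $\theta$ is irrational, for small $\delta$ the times listed in either set lie in distinct grid intervals. The proof of (ii) then applies to each sensor.
\end{IEEEproof}

\subsection{Undecidability}
\begin{theorem}\label{thm:undec}
Fix an irrational $\lambda$, and let $\Qstep\subseteq\mb{Q}\subseteq\Qall$. No algorithm, given two rational second-order sources on a finite alphabet, distinguishes between the following cases:
\begin{enumerate}[(a)]
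\item Some $Q\in\Qstep$ has $Q^{(1)}=P_1$ and $Q^{(2)}=P_2$, so that $E(\lambda)=0$.
\item $R(\alpha)=\infty$, so that $E(\lambda)=\infty$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Given a tile set $T$, we build a tile set $T^*$ with two properties. If $T$ has no tiling then neither has $T^*$. If $T$ has a doubly periodic tiling, then $T^*$ has a step function as in Lemma \ref{lem:enc}(iii). Give the alphabet of $T^*$ a cyclic group structure, and apply Lemma \ref{lem:enc} with trivial $\m{B}_m$. This yields case (b) in the first situation and case (a) in the second, so the theorem follows from Lemma \ref{lem:tiles}(ii).

The tile set $T^*$ has $25$ layers. In each layer a site is either blank, or carries a letter $x$ of $T$ and two \textit{tags} $x_1,x_2$, which are also letters of $T$. Every site must be non-blank in some layer. Within a layer the rules are:
\begin{itemize}
\item No $2\times2$ window has exactly three non-blank sites.
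\item If $z$ and $z+e_m$ are non-blank, then $x_m(z)=x_m(z+e_m)$ and $(x(z),x(z+e_m))\in\m{H}_m$.
\item If $z$ is non-blank and $z-e_m$ is blank, then $x_m(z)=x(z)$.
\item If $z$ is non-blank and $z+e_m$ is blank, then $(x(z),x_m(z))\in\m{H}_m$.
\end{itemize}
By the first rule, each connected non-blank region is a product of two intervals, possibly infinite. It is correctly tiled by $T$. In a direction in which it is finite, the tags ensure that it can be repeated periodically. So if $T^*$ has a tiling, then $T$ tiles arbitrarily large squares, and by compactness the plane.

Now suppose $T$ has a tiling with periods $ne_1$ and $ne_2$. A $2n\times2n$ block of it, with each line tagged by its first letter, obeys the rules when surrounded by blanks. We place such blocks by a greedy marker construction, of a kind familiar in descriptive combinatorics \cite{GaoJackson}.

Choose $\ell>0$ with $1,\theta,\ell$ rationally independent. Then $\Z^2$ acts freely on the circle $\R/\ell\Z$ by $t\mapsto t+\phi(z)$, and each orbit inherits the maximum-norm distance of $\Z^2$. Partition the circle into finitely many arcs $[a,b)$, so short that none contains two points of an orbit at distance $2n$ or less. Go through the arcs in order. Mark each point of the current arc that is at distance at least $n$ from all previously marked points of its orbit. Give it the least color not yet used within distance $2n$ of it.

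An $n\times n$ box contains at most one marked point, and a ball of radius $2n$ is covered by $25$ such boxes. So $25$ colors suffice. By induction, each color class is a finite union of arcs $[a,b)$. For every marked point $t$, put the block on $t+\phi([-n,n)^2)$ in the layer given by its color. No $2\times2$ window meets two blocks of one layer. Every point is at distance less than $n$ from a marked one, and so is covered. This defines the required $\ell$-periodic step function.
\end{IEEEproof}

\begin{corollary}
It is undecidable whether two given rational second-order sources are the row law and the column law of a stationary random field on $\Z^2$.
\end{corollary}
\begin{IEEEproof}
Such a field exists in case (a), and not in case (b).
\end{IEEEproof}

\subsection{The Possible Exponents}
For i.i.d.\ sources with overlapping supports, $R$ is an analytic function. With memory, the only restrictions are those imposed by its form and by computability theory. Call a compact $K\subset\R^2$ \textit{effective} if its complement is the union of a recursively enumerable family of open rational rectangles.
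\begin{theorem}\label{thm:real}
Let $\mb{Q}=\Qall$, and let $K\subset[0,\infty)^2$ be nonempty, compact and effective. There are rational second-order sources for which
\begin{equation}\label{eq:K}
R(\alpha)=\min_{x\in K}\,(\alpha_1x_1+\alpha_2x_2)\qquad\text{for all }\alpha\in(0,1)\,,
\end{equation}
and
\begin{equation*}
E(\lambda)=\begin{cases}R(\alpha)&\text{if $\lambda$ is irrational,}\\ \infty&\text{if $\lambda$ is rational.}\end{cases}
\end{equation*}
Conversely, for any two rational sources, $R$ is either identically infinite or of the form (\ref{eq:K}) for such a set $K$.
\end{theorem}
\begin{remark}
Results of this type are known for the entropies of shifts of finite type \cite{HM} and for letter frequencies in tilings \cite[Theorem 8]{Chazottes}. We follow the latter in using Lemma \ref{lem:tiles}(iii). The new step is Lemma \ref{lem:enc}, which removes the uncontrolled entropy of the rows and columns of the tiling.
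\end{remark}
\begin{IEEEproof}
Take a positive integer $M$ with $K\subseteq[0,M]^2$. A binary sequence is \textit{balanced} if any two of its subwords of equal length have numbers of ones differing by at most one. There are $O(n^3)$ balanced words of length $n$ \cite[Ch.~2]{Lothaire}, so a stationary balanced process has zero entropy rate.

Let $\Sigma$ consist of the pairs $(s_1,s_2)$ of balanced sequences for which some $x\in K$ satisfies
\begin{equation}\label{eq:freq}
\Big|\sum_{i\in I}s_m(i)-|I|\,x_m/M\Big|\leq1
\end{equation}
for $m=1,2$ and all finite intervals $I$. For a finite pair of words, these inequalities confine $x$ to a closed rational rectangle. If that rectangle misses $K$, an enumeration of the complement of $K$ eventually shows it. By compactness, $\Sigma$ is thus defined by a recursively enumerable set of forbidden words.

Take the product of the tile set given for $\Sigma$ by Lemma \ref{lem:tiles}(iii) with the aperiodic one of Lemma \ref{lem:tiles}(i), and give its alphabet a cyclic group structure. Add two components $y_1,y_2\in\m{B}_1=\m{B}_2=\{0,1\}^M$, with the rule that $y_m(i,j)=0$ whenever $s_m(i+j)=1$. Let $\pi_m$ be the projection on $y_m$, and take the sources of Lemma \ref{lem:enc}. No tiling has a nonzero period. So for rational $\lambda$, Lemma \ref{lem:enc}(i) gives $G_\alpha=\infty$ on $\ms{M}_\lambda$, and $E(\lambda)=\infty$ by Lemma \ref{lem:stein}.

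For a stationary random tiling, let $\beta_m=\Pr(s_m(0)=1)$. By (\ref{eq:freq}), $(M\beta_1,M\beta_2)$ lies in the convex hull of $K$. Moreover,
\begin{equation*}
h(o_m)\leq h(s_m)+M(1-\beta_m)=M-M\beta_m\,.
\end{equation*}
Hence $\Phi_\alpha\geq\sum_m\alpha_mM\beta_m$, and Lemma \ref{lem:enc}(i) gives ``$\geq$'' in (\ref{eq:K}).

Given $x\in K$, put $\beta_m=x_m/M$ and
\begin{equation*}
s_m(i)=\lfloor(i+1)\beta_m+\xi_m\rfloor-\lfloor i\beta_m+\xi_m\rfloor\,,
\end{equation*}
with $\xi_1,\xi_2$ independent and uniform on $[0,1)$. This pair is stationary and lies in $\Sigma$, and each $s_m$ is ergodic. Lift it to a stationary random tiling, by averaging any lift over large squares and passing to a limit. Choose $y_m$ independently and uniformly wherever it is unconstrained. Then $o_m$ is a factor of the product of $s_m$ with an i.i.d.\ process, so it is ergodic, and $h(o_m)=M-x_m$.

Lemma \ref{lem:enc}(ii) now gives a field with ergodic rows and columns and $G_\alpha=\alpha_1x_1+\alpha_2x_2$. This proves (\ref{eq:K}). For irrational $\lambda$ the field extends to a noise in $\Qall$, so $E(\lambda)=R(\alpha)$ by Lemma \ref{lem:stein}.

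For the converse, let the integer $M$ bound the finite values of $c_{P_1}$ and $c_{P_2}$, and hence all finite divergence rates. Let $K$ be the set of $x\in[0,M]^2$ for which some $\nu\in\ms{M}$ has $D(\nu^{(m)}\|P_m)\leq x_m$ for $m=1,2$. If $K$ is empty then $R$ is infinite, and otherwise (\ref{eq:K}) holds. Now
\begin{equation*}
D(\mu\|P)=\sup_n\big\{\Ex_\mu\min(c_P,n)-\tfrac1nH(X_1^n)\big\}
\end{equation*}
is the supremum of a computable sequence of continuous functions. So the admissible pairs $(\nu,x)$ form an effectively closed subset of the effectively compact space $\ms{M}\times[0,M]^2$. Its projection $K$ is therefore compact and effective.
\end{IEEEproof}

\begin{example}
For $K=\{(0,0)\}$, the exponent is zero at every irrational ratio and infinite at every rational one.
\end{example}
\begin{example}
Let $\xi\in(0,1)$ be an uncomputable limit of a computable increasing sequence of rationals, such as Chaitin's constant. The set $K=\{(x,x):\xi\leq x\leq1\}$ is effective. Hence a single pair of rational second-order sources has exponent $\xi$ at every irrational ratio.
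\end{example}

Zero transition probabilities are essential to the uncomputability in this section, by Property \ref{p:comp}. Theorem \ref{thm:real}, unlike Theorems \ref{thm:char}--\ref{thm:undec}, uses noises with irregular paths. We do not know whether Theorem \ref{thm:undec} holds for first-order sources, or whether the equality $R(\alpha)=0$ is decidable for positive rational sources.

\end{document}
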